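\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cross}{cross}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\Ex}{\mathbb E}
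\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathbb U}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}}

\title{Optimal Quantum Junta Testing with Few Inverse Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the testing of $k$-junta unitaries when at most $r$ queries may go to the inverse of the unknown unitary.
Bao, Gao, and Yao (2026) settled the cases of no inverse queries and of unlimited inverse queries.
For sufficiently large $k$, $n\ge2k$, and every $r\ge0$, we find the optimal total number of queries.
\begin{itemize}
\item \textbf{Junta unitaries:} On $n$ qubits and at distance $2^{-k/16}\le\eps\le1/16$, it is
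\[
 \Theta\left(\frac{\sqrt k}{\eps}+\frac{k}{\eps^2(r+\log k)}\right).
\]
\item \textbf{Union size:} With a reversible sampler for subsets of $[n]$ and threshold $0<\delta\le1/96$, it is
$\Theta\bigl(\sqrt{k/\delta}+k/(\delta(r+\log k))\bigr)$, even for singleton samples.
\end{itemize}
The first $\log k$ inverse queries therefore save only a constant factor.
After that, the cost falls as $1/r$ until the full speedup is reached.

The upper bounds come from an \emph{exchange theorem} for algorithms that access a state through a preparation unitary and are correct for every purification and every unitary extension.
If such an algorithm makes $q$ queries, $r$ of them inverse, then for any $r'\le r$ it can be replaced by one making $O(q(r+1)/(r'+1))$ queries, $r'$ of them inverse.
It can also be replaced by one using $O(q(r+1))$ samples.
The loss in success probability is an arbitrarily small constant.
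The lower bounds come from a bound on the growth of acceptance probabilities in the complex plane that charges forward and inverse queries differently.
\end{abstract}

\section{Introduction}

A unitary on $n$ qubits is a $k$-junta if it acts as the identity outside some set of $k$ qubits.
A junta tester must tell such a unitary from one that is $\eps$-far from all of them.
The tester of~\cite{Wan11} applies only the unknown unitary.
The faster tester of~\cite{CNY23} also applies its inverse.

Bao, Gao, and Yao~\cite{BGY26} proved that this difference is inherent.
For large $k$, $n\ge2k$, and $2^{-k/16}\le\eps\le1/16$, the query complexity is $\Theta(k/(\eps^2\log k))$ without the inverse and $\Theta(\sqrt k/\eps)$ with it.
Both testers reduce to \emph{union size testing}, which asks whether a random subset always stays within a fixed set of $k$ coordinates.
The forward-only lower bound hides a classical distribution behind random phases, so that each query is worth one classical sample.
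As~\cite{BGY26} points out, inverse queries cancel those phases, and the argument does not extend to them.

These two results treat the inverse as either absent or free.
When the unitary is a physical process, reversing it may instead be possible but expensive.
A tester would then accept many more forward queries in return for fewer inverse ones.
It is not evident that such a trade exists.
Amplitude amplification uses the two directions equally often, and additional classical queries cannot replace most of the quantum queries in Grover search~\cite{Ros24}.
This leads to the following question.
\begin{center}
\emph{How much is each inverse query worth in quantum junta testing?}
\end{center}

We answer this question up to constant factors, for every number of inverse queries and throughout the parameter range above.
Inverse queries can be traded for forward queries so that the product of the two counts stays fixed.
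This holds for every problem about a state given by a preparation unitary.
For junta testing, the better of this trade and the forward-only tester is optimal.

\subsection{Main results}

A \emph{$(q,r)$-algorithm} makes at most $q$ queries in total, at most $r$ of which are inverse queries.
Our algorithms need no controlled queries.
Our lower bounds allow controlled queries, ancillas, and an adaptive choice of the direction of each query.
All bounds count queries, and we make no claim about gate complexity.

\begin{theorem}[Testing junta unitaries, informal version of Theorems~\ref{thm:junta-upper} and~\ref{thm:junta-lower}]\label{thm:main-junta}
Let $k$ be sufficiently large, $n\ge2k$, $2^{-k/16}\le\eps\le1/16$, and $r\ge0$.
With at most $r$ inverse queries, the total query complexity of testing $n$-qubit $k$-junta unitaries at distance $\eps$ is
$\Theta\bigl(\sqrt k/\eps+k/(\eps^2(r+\log k))\bigr)$.
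\end{theorem}

For $1\le r=o(\sqrt k/\eps)$, the best previous bounds that we know are those inherited from the two endpoints in~\cite{BGY26}.
Theorem~\ref{thm:main-junta} can improve both by polynomial factors.
For example, at constant distance and with $k^{1/4}$ inverse queries, the complexity is $\Theta(k^{3/4})$.
Table~\ref{tab:comparison} lists the regimes.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
& \multicolumn{2}{c}{Prior work~\cite{BGY26}} & This work\\
\cmidrule(lr){2-3}\cmidrule(l){4-4}
Inverse queries & Upper bound & Lower bound & Tight bound\\
\midrule
$r=0$ & $O(k/\log k)$ & $\Omega(k/\log k)$ & already tight\\
$1\le r\le\log k$ & $O(k/\log k)$ & $\Omega(\sqrt k)$ & $\Theta(k/\log k)$\\
$\log k\le r=o(\sqrt k)$ & $O(k/\log k)$ & $\Omega(\sqrt k)$ & $\Theta(k/r)$\\
unlimited & $O(\sqrt k)$ & $\Omega(\sqrt k)$ & already tight\\
\bottomrule
\end{tabular}
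\caption{Total number of queries for testing $k$-junta unitaries at small constant distance.}
\label{tab:comparison}
\end{table}

The same tradeoff holds for the underlying statistical problem.

\begin{theorem}[Union size testing, informal version of Theorems~\ref{thm:union-upper} and~\ref{thm:union-lower}]\label{thm:main-union}
Let $k$ be sufficiently large, $n\ge2k$, $0<\delta\le1/96$, and $r\ge0$.
With a reversible sampler and at most $r$ queries to its inverse, union size testing on $[n]$ with size bound $k$ and threshold $\delta$ has total query complexity
$\Theta\bigl(\sqrt{k/\delta}+k/(\delta(r+\log k))\bigr)$.
The same bound holds for singleton samples, that is, for support size testing.
\end{theorem}

Both upper bounds rest on a general simulation.
A \emph{sampler problem} asks about a mixed state or a distribution, given a unitary that prepares a purification of it.
An algorithm must succeed for every such unitary, with an auxiliary register of any finite dimension.

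\begin{theorem}[Exchange theorem, informal version of Theorem~\ref{thm:exchange}]\label{thm:main-exchange}
Suppose that a $(q,r)$-algorithm solves a sampler problem.
Up to an arbitrarily small constant loss in success probability, for every $0\le r'\le r$ the problem can be solved with $O(q(r+1)/(r'+1))$ queries, at most $r'$ of them inverse.
With the same loss, it can be solved with $O(q(r+1))$ copies of the state.
\end{theorem}

In particular, every $T$-query algorithm for a sampler problem can be run with $r\le T$ inverse queries and $O(T^2/(r+1))$ forward queries.
At constant error, the copy bound improves the $O(q^2)$ of~\cite{TWZ25} whenever $r=o(q)$.
It also extends the linear bound of~\cite{IYM26} from $r=0$ to all $r$.

\subsection{Technical overview}

\subsubsection{Exchanging inverse queries for forward queries}

An informal example suggests why the product of the counts matters.
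Suppose that $A\ket0$ has small amplitude $\theta$ on a marked subspace.
After $m$ parallel forward queries, the amplitude of having one marked register is about $\sqrt m\,\theta$.
A known unitary moves that register to the front.
The other $m-1$ registers are then the same in the marked and unmarked branches, so only the front register needs to be uncomputed.
Spreading it over $m$ registers starts the next round.
After $r$ rounds and $q=rm$ forward queries, the amplitude is about $\sqrt{qr}\,\theta$.

The general proof works with inner products.
Let $\psi=A\ket0$.
We first rewrite the algorithm in terms of the reflection that swaps $\psi$ with a known state.
A phase mask ensures that the components of its inputs orthogonal to both states have total squared norm $O(r+1)$.

Each reflection changes the inner product between two executions by a cross term between these orthogonal components and the remaining ones.
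That term is unchanged if we shrink the first factor and enlarge the second.
Only the first factor needs inverse queries.
Enlarging the second has a side effect, because it leaves extra copies of $\psi$ behind.
We absorb them in a reference state that holds a superposition of different numbers of copies.
The side effect then telescopes to a small boundary term.

\subsubsection{Lower bounds via growth in the complex plane}

For union size testing, the copy bound in Theorem~\ref{thm:main-exchange} gives only $q(r+1)=\Omega(k/(\delta\log k))$.
This misses the answer by up to a factor of $\log k$, so a different argument is needed.

Consider a phase-masked oracle in which every address is marked independently with probability $z$.
The mean acceptance probability of a $(q,r)$-algorithm is a polynomial $P(z)$.
Its degree does not distinguish the two query directions, but its growth does.
We prove that
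\[
 \abs{P(z)}\le\exp\Bigl(O\bigl(q\abs z+\sqrt{qr\abs z}\bigr)\Bigr)\qquad\text{for complex }\abs z\le1.
\]
The proof puts a weighted norm on a compressed oracle.
The weight of a marked address can increase only through an inverse query.

Support size is hard to test under priors on $[0,O(d^2\delta/k)]$ whose first $d=\Theta(\log k)$ moments agree.
By Cauchy's estimate, these priors fool any polynomial that is bounded by $2^{d/2}$ on a disk of twice this radius.
The two terms of the growth bound give the two conditions $q\log k\ll k/\delta$ and $qr\ll k/\delta$.

\subsection{Related work}

\paragraph{Quantum junta testing.}
The closest work is~\cite{BGY26}.
We use its two union size testers, its reduction from junta testing, and its phase-masked ensemble as black boxes.
Our growth bound takes the place of its classicalization theorem.
The square-root speedup originates in the Boolean tester of~\cite{ABRW16}, which~\cite{BKT20} showed to be nearly optimal.
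Moment matching gives tight lower bounds for Boolean juntas in~\cite{BGY26,KMSS26}.
Our priors are built from those of~\cite{WY19}.
The contribution of Theorems~\ref{thm:main-junta} and~\ref{thm:main-union} is the dependence on $r$.

\paragraph{The power of inverse queries.}
Amplitude amplification and estimation lose their speedup in high dimension without inverse queries~\cite{TW25a}.
Later work extends this to state distinguishing~\cite{WCC26} and to Hamiltonian testing~\cite{ACC26,ELZ26}.
These separations compare no inverse access with unrestricted inverse access.
Sample-to-query lifting simulates $q$ queries with roughly $q^2$ copies~\cite{WZ25,TWZ25}, and forward-only versions appear in~\cite{IYM26,Gol26}.
Randomizing a sampler away from its initial state, as we do in Lemma~\ref{lem:mask}, is also the starting point of~\cite{WCC26,IYM26}.

\paragraph{Techniques.}
The passage from an identity of inner products to an algorithm is the transducer method of~\cite{BY23,BJY24}.
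Calling different oracles at different rates is due to~\cite[Section~7]{BJY24}.
Our reference state is of the kind used for coherent state exchange~\cite{LTW13}.
The histogram registers come from compressed oracles~\cite{Zha19,TW25a}.
Using different bases for recorded and unrecorded addresses resembles the hybrid compressed oracle of~\cite{HLS24}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the access models and recalls three tools.
Section~\ref{sec:exchange} proves the exchange theorem.
Section~\ref{sec:union} gives the upper and lower bounds for union size testing, including the growth bound.
Section~\ref{sec:junta} treats junta unitaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, $\T$ for the unit circle, and $\log$ for the binary logarithm.
The norm $\norm\cdot$ is the Euclidean norm on vectors and the operator norm on matrices.
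For a distribution $p$, let $\mass_s(p)$ be the largest probability of a set of at most $s$ labels.
Tensor factors equal to the identity are often omitted.

\subsection{Access models}\label{subsec:models}

\subsubsection{Bounded inverse access}
A \emph{$(q,r)$-algorithm} for a unitary $O$ applies $O$ or $O^\dagger$ at most $q$ times on every execution, and applies $O^\dagger$ at most $r$ times.
The direction of a query may depend on earlier measurement outcomes.
Operations that do not depend on $O$ are called \emph{known} and are free.
Queries are ordinary (uncontrolled) unless stated otherwise.
When controlled queries are allowed, a controlled $O^\dagger$ counts as one inverse query.

We use the following normal form, obtained by deferring measurements and padding with forward queries whose control is off.
The algorithm starts in a known unit vector and alternates known isometries with exactly $q$ query steps.
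A query step reads a direction qubit and a control qubit.
A \emph{counter} starts at zero and increases by one at each step whose direction is inverse.
The known isometries preserve the counter and never select the inverse direction when it equals $r$.

\subsubsection{Sampler problems}
A \emph{sampler} for a density operator $\rho$ on a register $\mathsf X$ is a unitary $A$ on $\calH=\calH_{\mathsf X}\ot\calH_{\mathsf E}$ such that $\psi=A\ket0$ has reduced state $\rho$ on $\mathsf X$.
A \emph{sampler problem} assigns a set of correct classical answers to each promised $\rho$.
An algorithm solves it with probability $\beta$ if it answers correctly with probability at least $\beta$ for every finite-dimensional $\mathsf E$ and every sampler of a promised state.
Its circuit may depend on $\dim\calH_{\mathsf E}$, but its query bounds may not.

A sampler for a distribution is a sampler for any $\rho$ with that diagonal.
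For distributions on subsets of $[n]$, this is the reversible sampler model of~\cite{BGY26}.

\subsection{Quantum algorithmic tools}\label{subsec:tools}

Suppose that a circuit multiplies known subspaces by phases $g_x^{\pm1}$, where $g\in\T^R$.
Its final state has the form $\sum_{h\in\Z^R}\bigl(\prod_xg_x^{h_x}\bigr)\phi_h$, with finitely many nonzero terms.
Add a \emph{histogram register} initialized to $h=0$, and replace multiplication by $g_x^{\pm1}$ with the shift $h_x\mapsto h_x\pm1$.
The final state becomes $\sum_h\phi_h\ot\ket h$.
Distinct monomials are orthogonal on $\T^R$, so the new output law is the average of the old one over uniform $g$.

\begin{lemma}[Control removal, following~\cite{TW25b}]\label{lem:control}
Consider an algorithm that makes a fixed sequence of controlled queries to $A$ and $A^\dagger$.
Its output law on $\omega A$, averaged over uniform $\omega\in\T$, can be produced by the same sequence of ordinary queries.
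If all queries are forward and the query register is in state $\ket0$ whenever the control is on, then one copy of $A\ket0$ per query suffices.
\end{lemma}

\begin{proof}
Write the final state on $\omega A$ as $\sum_j\omega^j\phi_j$.
Keep a register $j$ that changes by $\pm1$ at each query to $A^{\pm1}$ whose control is on.
When the control is off, use controlled swaps to send the query to a dummy register, initially $\ket0$.
The final state is $\sum_j\phi_j\ot\ket j\ot A^{m-j}\ket0$, where $m$ is the number of forward queries minus the number of inverse queries.
Discarding the last two registers leaves $\sum_j\phi_j\phi_j^\dagger$, as required.
For the second claim, a query whose control is on instead swaps the query register with copy number $j+1$.
The state of the copy registers again depends only on $j$.
\end{proof}

\begin{fact}[Random purification~\cite{TWZ25}]\label{fact:purify}
For all $d,m\ge1$, there is a channel that maps $\rho^{\ot m}$ to $\Ex[(\psi\psi^\dagger)^{\ot m}]$ for every density operator $\rho$ on $\C^d$, where $\psi\in\C^d\ot\C^d$ is a Haar-random purification of $\rho$.
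\end{fact}

\section{The Exchange Theorem}\label{sec:exchange}

\begin{theorem}[Exchange theorem]\label{thm:exchange}
Fix integers $q\ge1$ and $0\le r'\le r\le q$, and fix $0<\eta\le1$.
Suppose that a $(q,r)$-algorithm, possibly with controlled queries, solves a sampler problem with probability $\beta$.
Then each of the following suffices to solve the problem with probability $\beta-\eta$.
\begin{enumerate}[label=(\roman*)]
\item $O\bigl(q(r+1)/(\eta^4(r'+1))\bigr)$ ordinary queries, at most $r'$ of them inverse.
\item $O(q(r+1)/\eta^4)$ copies of $\rho$.
\end{enumerate}
\end{theorem}

For a problem about distributions, taking $\rho$ diagonal turns the copies in~(ii) into independent classical samples.
Section~\ref{subsec:mask} converts the algorithm into a circuit that depends only on $\psi=A\ket0$.
Section~\ref{subsec:transducer} rescales that circuit, and Section~\ref{subsec:exchange-proof} implements the result.

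\subsection{Reduction to swap circuits}\label{subsec:mask}

Let $\widehat\calH=\C\ket\bot\oplus\calH$.
For a unit vector $\psi\in\calH$, let $B_\psi$ be the unitary on $\widehat\calH$ that swaps $\ket\bot$ with $\psi$ and fixes every vector orthogonal to both.

\begin{definition}[Swap circuit]
A \emph{swap circuit} starts from a known unit vector, alternates known isometries with calls, and ends with a known measurement.
A call applies $B_\psi\ot I$ to a known direct summand $\widehat\calH\ot\calW$ of the state space and fixes its complement.
The \emph{load} is the sum, over all calls, of the squared norm of the component in $\calH\ot\calW$ just before the call.
\end{definition}

\begin{lemma}[Phase masking]\label{lem:mask}
Under the hypothesis of Theorem~\ref{thm:exchange}, for every sampler space $\calH$ there is a swap circuit with $q$ calls and the following properties.
Its load is at most $3r+1$ for every unit vector $\psi\in\calH$.
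It answers correctly with probability at least $\beta$ whenever $\psi$ purifies a promised state.
\end{lemma}

\begin{proof}
\emph{Construction.}
Add an address register $\C^R$ with $R\ge2q^2$, and let $\ket+$ be its uniform superposition.
For $g\in\T^R$, let $G_g$ multiply $\calH\ot\ket x$ by $g_x$ and fix $\ket\bot\ot\C^R$.
Define
\[
 C_\psi=B_\psi\ot\ket+\bra++I\ot(I-\ket+\bra+),\qquad A_g=C_\psi G_g.
\]
Then $A_g\ket{\bot,+}=\psi\ot\ket+$.
Embed $\widehat\calH$ in $\calH\ot\C^2$ as the span of $\ket\bot=\ket0\ket0$ and $\calH\ot\ket1$.
Extend $A_g$ by the identity, and take $\ket+$ as the zero state of the address register.
For every $g$, this makes $A_g$ a sampler for the reduced state of $\psi$.

Run the given algorithm on $A_g$, in normal form.
When the control is on, a query step applies $G_g$ if the direction is forward, then $C_\psi$, and then $G_g^\dagger$ if the direction is inverse.
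This uses one call.
Replacing $g$ by a histogram register gives a swap circuit with success probability at least $\beta$.

\step{Load}
Let $w_t$ be the squared norm of the component with inverse direction at step $t$.
The sum $\sum_tw_t$ is the expected final value of the counter, so it is at most $r$.
Inverse directions therefore contribute at most $r$ to the load.

Let $\Phi_t$ be the component with forward direction, control on, and query register in $\calH\ot\C^R$, taken after the shift and before the call at step $t$.
Write $\Phi_t=\Phi_t'+\Phi_t''$ according to whether $h_x=0$ or $h_x\ne0$ at the current address $x$.
Consider the observable $\sum_x\max\{-h_x,0\}$, whose expectation changes only through shifts.
The inverse shift at step $t$ raises the expectation by at most $w_t$.
The forward shift lowers it by at least $\norm{\Phi_t'}^2$, since this shift never increases the observable and $\Phi_t'$ came from $h_x=-1$.
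The expectation starts at zero and is never negative.
Hence $\sum_t\norm{\Phi_t'}^2\le r$.

For each histogram $h$, the address in $\Phi_t''$ lies in $\supp(h)$, which has at most $q$ elements.
By Cauchy--Schwarz, projecting the address onto $\ket+$ leaves squared norm at most $q/R$ from $\Phi_t''$.
Forward directions thus contribute at most $\sum_t(2\norm{\Phi_t'}^2+2q/R)\le2r+1$.
\end{proof}

\subsection{A rescaled transducer}\label{subsec:transducer}

For an integer $N\ge1$, define the reference state
\[
 \kappa=\frac1{\sqrt N}\sum_{j=0}^{N-1}\ket j\ot\psi^{\ot j}\ot\ket0^{\ot(N-1-j)}.
\]
It can be prepared with $N-1$ controlled forward queries, each acting on $\ket0$.

\begin{lemma}[Rescaling]\label{lem:rescale}
Consider a swap circuit with $q$ calls, initial state $\xi$, final state $\tau=\tau(\psi)$, and load at most $w$ for every $\psi$.
Fix $c\ge1$ and $N\ge1$.
There are finite-dimensional spaces $\calP$ and $\calF=\calH\ot\calV$ and a unitary $S$ on $\calP\oplus\calF\oplus\calF$, independent of $\psi$, with the following property.
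For every unit vector $\psi$, there are $e,e'\in\calP$, $y\in\calV$, and $v\in\psi^\perp\ot\calV$ such that
\begin{equation}\label{eq:transducer}
 S\bigl((\xi\ot\kappa+e)\oplus(\psi\ot y+v)\oplus0\bigr)=(\tau\ot\kappa+e')\oplus(\ket0\ot y)\oplus v
\end{equation}
and
\[
 \norm e^2=\norm{e'}^2\le\frac{3c^2q}N,\qquad\norm y^2\le2c^2q,\qquad\norm v^2\le\frac w{c^2}.
\]
\end{lemma}

\begin{proof}
For a vector $f$ that depends on $\psi$, let $[f]$ be the kernel $(\psi,\psi')\mapsto\langle f(\psi),f(\psi')\rangle$.
Kernels add under direct sums and multiply under tensor products.
Put $\gamma=[\psi]$ and
\[
 \cross(y,v)=[\psi\ot y+v]-\gamma[y]-[v].
\]
This is the sum of the two mixed inner products, so it is real-bilinear in $y$ and $v$.

\step{The original circuit}
Just before call $t$, write the component in $\widehat\calH\ot\calW$ as
\[
 \ket\bot\ot a_t+\psi\ot b_t+u_t,\qquad u_t\in\psi^\perp\ot\calW.
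\]
Its kernel is $[a_t]+\gamma[b_t]+[u_t]+\cross(b_t,u_t)$.
The call interchanges $a_t$ and $b_t$, and known isometries preserve kernels.
Let $a,b,u$ be the direct sums of these vectors over $t$.
Adding up the changes gives
\begin{equation}\label{eq:gram}
 [\tau]-[\xi]=(1-\gamma)([b]-[a])+\cross(a-b,u).
\end{equation}
Moreover, $\norm a^2+\norm b^2\le q$ and $\norm u^2\le w$.

\step{Rescaling}
Set
\[
 y=c(a-b)\ot\kappa,\qquad v=c^{-1}u\ot\kappa,\qquad d=b\oplus c(a-b).
\]
Then
\[
 [\kappa]\cross(a-b,u)=\cross(y,v)=[\psi\ot y+v]-[y]-[v]+(1-\gamma)[y].
\]
Since $[\kappa]=N^{-1}\sum_{j<N}\gamma^j$, we have $(1-\gamma)[\kappa]=(1-\gamma^N)/N$.
Multiplying~\eqref{eq:gram} by $[\kappa]$ therefore gives
\[
 [\tau\ot\kappa]-[\xi\ot\kappa]=[\psi\ot y+v]-[y]-[v]+\frac{1-\gamma^N}N([d]-[a]).
\]
The last term equals $[e]-[e']$ for
\[
 e=\frac{d\oplus(a\ot\psi^{\ot N})}{\sqrt N},\qquad e'=\frac{(d\ot\psi^{\ot N})\oplus a}{\sqrt N}.
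\]
Consequently,
\[
 [\xi\ot\kappa]+[e]+[\psi\ot y+v]=[\tau\ot\kappa]+[e']+[y]+[v].
\]
Let $\calV$ be the space containing $y$, and let $\calP$ be the orthogonal direct sum of the four spaces containing $\xi\ot\kappa$, $e$, $\tau\ot\kappa$, and $e'$.
The last identity says that the input and output families in~\eqref{eq:transducer} have the same inner products.
Mapping one to the other defines an isometry between their spans, which extends to a unitary $S$.
The norm bounds follow from $\norm{a-b}^2\le2q$ and $c\ge1$.
\end{proof}

\subsection{Proof of the exchange theorem}\label{subsec:exchange-proof}

Let $N=(r'+1)L$.
Algorithm~\ref{alg:exchange} works in the direct sum $\calP^{\oplus N}\oplus\calF\oplus\calF^{\oplus L}$.
We call its summands the $N$ \emph{public slots}, the \emph{main slot}, and the $L$ \emph{storage slots}.
Slots are orthogonal subspaces rather than tensor factors.
Thus one controlled query applies $A^{\pm1}\ot I_\calV$ to any known collection of slots of type $\calF$.

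\begin{algorithm}[ht]
\caption{\textsc{Exchange}$(A;S,r',L)$}\label{alg:exchange}
\begin{algorithmic}[1]
\Require Controlled queries to $A$ and $A^\dagger$, and the unitary $S$ of Lemma~\ref{lem:rescale} for $N=(r'+1)L$
\Ensure An answer to the sampler problem
\State Prepare $N^{-1/2}\xi\ot\kappa$ in every public slot and zero in all other slots
\For{$j=0,\ldots,r'$}
 \If{$j\ge1$}
  \State Apply $A^\dagger$ to all storage slots \Comment{one inverse query}
 \EndIf
 \For{$i=1,\ldots,L$}
  \State Swap the components in $\ket0^\perp\ot\calV$ of the main slot and storage slot $i$
  \State Apply $A$ to the main slot \Comment{one forward query}
  \State Apply $S$ to public slot $jL+i$, the main slot, and storage slot $i$
 \EndFor
\EndFor
\State On the summands containing $\tau\ot\kappa$, apply the final measurement of the swap circuit
\State \Return its outcome, or an arbitrary answer on the other summands
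\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
\emph{Algorithm.}
Take the swap circuit of Lemma~\ref{lem:mask} and set
\[
 w=3(r+1),\qquad c^2=\frac{8w}{\eta^2(r'+1)},\qquad L=\left\lceil\frac{40c^2q}{\eta^2(r'+1)}\right\rceil,\qquad N=(r'+1)L.
\]
Since $r'\le r$, we have $c\ge1$.
Take $S$ from Lemma~\ref{lem:rescale} and run Algorithm~\ref{alg:exchange}.

\step{Correctness}
We first apply the loops to the ideal vector
\[
 \frac1{\sqrt N}\Bigl((\xi\ot\kappa+e)^{\oplus N}\oplus(\ket0\ot y)\oplus(A^\dagger v)^{\oplus L}\Bigr).
\]
Since $v\in\psi^\perp\ot\calV$, we have $A^\dagger v\in\ket0^\perp\ot\calV$.
Omitting the factor $N^{-1/2}$, the three operations of the inner loop act on the main slot and storage slot $i$ as
\[
 (\ket0\ot y)\oplus A^\dagger v\ \mapsto\ (\ket0\ot y+A^\dagger v)\oplus0\ \mapsto\ (\psi\ot y+v)\oplus0\ \mapsto\ (\ket0\ot y)\oplus v.
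\]
By~\eqref{eq:transducer}, the last operation also changes one public slot to $\tau\ot\kappa+e'$.
Each inverse query restores all storage slots to $A^\dagger v$.
The ideal vector therefore ends as
\[
 \frac1{\sqrt N}\Bigl((\tau\ot\kappa+e')^{\oplus N}\oplus(\ket0\ot y)\oplus v^{\oplus L}\Bigr).
\]
The squared distance between the actual and ideal initial vectors is
\[
 \norm e^2+\frac{\norm y^2}N+\frac{\norm v^2}{r'+1}\le\frac{5c^2q}N+\frac w{c^2(r'+1)}\le\frac{\eta^2}4.
\]
The ideal final vector is at the same distance from the unit vector $N^{-1/2}(\tau\ot\kappa)^{\oplus N}\oplus0\oplus0$.
The loops are unitary, so the actual final state is within $\eta$ of this unit vector.
Hence the answer is correct with probability at least $\beta-\eta$ for every sampler of a promised state.

\step{Query complexity}
The algorithm makes $r'$ inverse queries and $2N-1$ forward queries, in a fixed order.
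We have
\[
 N\le\frac{960q(r+1)}{\eta^4(r'+1)}+r'+1,
\]
and $r'\le r\le q$, so the total is as stated in~(i).
For every $\omega\in\T$, the unitary $\omega A$ is a sampler for the same state.
Thus Lemma~\ref{lem:control} removes the controls and preserves the success guarantee.

\step{Copies}
Take $r'=0$.
In the actual execution, storage slot $i$ is zero when iteration $i$ begins.
After the swap, the main slot therefore lies in $\ket0\ot\calV$.
So every query acts on $\ket0$, and Lemma~\ref{lem:control} replaces the queries by $2N-1$ copies of $\psi$.
The resulting algorithm succeeds for every purification $\psi$.
Taking $\dim\calH_{\mathsf E}=\dim\calH_{\mathsf X}$ and applying Fact~\ref{fact:purify} proves~(ii).
\end{proof}

\begin{corollary}[General tradeoff]\label{cor:general}
Consider a sampler problem with two possible answers and success probability $2/3$.
Let $T\ge1$ be its query complexity with unlimited inverse queries, and let $m$ be its copy complexity.
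With at most $r$ inverse queries, its total query complexity is $O(T+T^2/(r+1))$ and $\Omega(T+m/(r+1))$.
These bounds agree when $m=\Theta(T^2)$.
\end{corollary}

\begin{proof}
A majority vote raises the success probability to $9/10$ and multiplies both query counts by a constant.
Then apply Theorem~\ref{thm:exchange} with $\eta=1/10$.
Part~(i), applied to an optimal unrestricted algorithm when $r<T$, gives the upper bound.
Part~(ii), applied to an optimal algorithm with at most $r$ inverse queries, gives the lower bound.
\end{proof}

\section{Union Size Testing}\label{sec:union}

\begin{problem}[Union Size Testing~\cite{BGY26}]\label{prob:union}
The parameters are integers $1\le k<n$ and a threshold $0<\delta\le1$.
The input is a sampler for a random subset $X\subseteq[n]$.
With probability at least $2/3$, decide which of the following holds:
\begin{itemize}
\item (YES) Some set $T$ with $\abs T\le k$ contains $X$ almost surely.
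\item (NO) Every set $T$ with $\abs T\le k$ has $\Pr[X\nsubseteq T]\ge\delta$.
\end{itemize}
\end{problem}

\subsection{Upper bound}

\begin{theorem}[Upper bound for Union Size Testing]\label{thm:union-upper}
For all $1\le k<n$, $0<\delta\le1$, and $r\ge0$, Problem~\ref{prob:union} has a $(q,r)$-algorithm with
$q=O\bigl(\sqrt{k/\delta}+k/(\delta(r+\log(ek)))\bigr)$.
\end{theorem}

We use the two testers of~\cite{BGY26}.

\begin{fact}[{\cite[Theorems~3.2 and~3.19]{BGY26}}]\label{fact:testers}
Problem~\ref{prob:union} can be solved with probability $2/3$ from $O(k/(\delta\log(ek)))$ independent samples.
It can be solved with probability $9/10$ using $O(\sqrt{k/\delta})$ queries to the sampler and its inverse, whatever the auxiliary output and the unitary extension.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:union-upper}]
Let $q_0=O(\sqrt{k/\delta})$ be the query bound of the second tester.
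If $r\ge q_0$, run that tester.
Otherwise, regard it as a $(q_0,q_0)$-algorithm and apply Theorem~\ref{thm:exchange}(i) with $\eta=1/10$.
This gives a tester with $r$ inverse queries and $O(k/(\delta(r+1)))$ queries in total.
The first tester needs one forward query per sample and no inverse queries.
The cheaper of these two testers has the stated cost.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound for Union Size Testing]\label{thm:union-lower}
Let $k$ be sufficiently large, $n\ge2k$, $0<\delta\le1/96$, and $r\ge0$.
Every $(q,r)$-algorithm for Problem~\ref{prob:union} has
$q=\Omega\bigl(\sqrt{k/\delta}+k/(\delta(r+\log k))\bigr)$.
This holds even with controlled queries and under the promise that $X$ is always a singleton.
\end{theorem}

\subsubsection{A growth bound for phase-masked oracles}

\begin{lemma}[Growth bound]\label{lem:growth}
Fix unitaries $W_{x,0},W_{x,1}$ on a common space for each $x\in[R]$.
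For $g\in\T^R$ and $b\in\{0,1\}^R$, let
\[
 O_{g,b}=\sum_{x\in[R]}g_x\ket x\bra x\ot W_{x,b_x}.
\]
Fix a $(q,r)$-algorithm with controlled queries, where $r\le q$.
Let $P(z)$ be its mean acceptance probability on $O_{g,b}$ when $g$ is uniform and the $b_x$ are Bernoulli variables of mean $z$, all independent.
Then $P$ is a polynomial, and every complex $z$ with $\abs z\le1$ satisfies
\[
 \abs{P(z)}\le\exp\Bigl(45q\abs z+30\sqrt{qr\abs z}\Bigr).
\]
\end{lemma}

\begin{proof}
The probability of each $b$ is a polynomial in $z$, so $P$ is a polynomial.

\step{Purification}
Put the algorithm in normal form and replace $g$ by a histogram register.
Let
\[
 K_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
For real $\theta$ and $z=\sin^2\theta$, replace each $b_x$ by a qubit in state $K_\theta\ket0$.
A query at address $x$ shifts $h_x$ by $\pm1$ and applies $W_x^{\pm1}$, where $W_x=\sum_{i\in\{0,1\}}\ket i\bra i\ot W_{x,i}$ is controlled by the qubit $b_x$.

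Now change basis by applying $K_{-\theta}$ to every qubit $b_x$ for which $h_x=0$.
This acts only on the purifying registers and makes the initial state independent of $\theta$.
In the new basis, a query at $x$ is preceded by $K_\theta$ on $b_x$ if $h_x$ leaves zero.
It is followed by $K_{-\theta}$ on $b_x$ if $h_x$ arrives at zero.
These rules define a final vector $\Psi(\theta)$ for every complex $\theta$, and $\Psi$ is entire.
If $\Lambda$ is the accepting measurement operator, then
\[
 P(\sin^2\theta)=\langle\Psi(\overline\theta),\Lambda\Psi(\theta)\rangle
\]
for real $\theta$.
Both sides are entire, so the identity holds on $\C$.
In particular,
\begin{equation}\label{eq:continuation}
 \abs{P(\sin^2\theta)}\le\norm{\Psi(\overline\theta)}\,\norm{\Psi(\theta)}.
\end{equation}

\step{A weighted norm}
Let $t=\abs\theta>0$ and $0<\sigma\le1$.
Put $\mu=1+\sigma$, $D=\operatorname{diag}(1,\mu)$, and $\nu=\mu^2e^t$.
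Define a diagonal operator $\Gamma$ as follows.
On each qubit $b_x$, it applies $I$ if $h_x>0$, $D$ if $h_x=0$, and $D^2$ if $h_x<0$.
It also multiplies by $\nu^{-j}$ when the counter equals $j$.
Then $\Gamma$ fixes the initial state and commutes with the known isometries.
Since the counter is at most $r$, we have $\norm{\Psi(\theta)}\le\nu^r\norm{\Gamma\Psi(\theta)}$.

A query step preserves the direction, the control, and the address.
For fixed values of these, it maps distinct histograms to distinct histograms.
After conjugation by $\Gamma$, its norm is therefore at most the largest norm of a block.
Since $W_x$ commutes with $D$, the only blocks that are not multiples of unitaries are
\[
\begin{array}{ll@{\qquad\qquad}ll}
 h_x\colon0\to1, & W_xK_\theta D^{-1}, & h_x\colon1\to0, & \nu^{-1}DK_{-\theta}W_x^\dagger,\\[2pt]
 h_x\colon-1\to0, & DK_{-\theta}D^{-2}W_x, & h_x\colon0\to-1, & \nu^{-1}W_x^\dagger D^2K_\theta D^{-1}.
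\end{array}
\]
All other blocks have norm $1$ or $\nu^{-1}$.
The two inverse blocks, on the right, have norm at most one because $\norm{K_{\pm\theta}}\le e^t$.

For the forward blocks, use $\abs{\cos\theta}\le\cosh t$ and $\abs{\sin\theta}\le t\cosh t$.
The absolute values of the entries of $K_\theta D^{-1}$ and $DK_{-\theta}D^{-2}$ are bounded by those of
\[
 \cosh t\begin{pmatrix}1&2t\\2t&1/\mu\end{pmatrix}.
\]
Without the factor $\cosh t$, the norm $\lambda\ge1$ of this matrix satisfies $(\lambda-1)(\lambda-1/\mu)=4t^2$.
Since $1-1/\mu\ge\sigma/2$, this gives $\lambda\le1+8t^2/\sigma$.
Using $\cosh t\le e^{t^2/2}$, every conjugated query step has norm at most $\exp(9t^2/\sigma)$.
Hence
\[
 \norm{\Psi(\theta)}\le\exp\bigl(9qt^2/\sigma+r(2\sigma+t)\bigr).
\]

\step{Choice of parameters}
Take $\sigma=\min\{1,2t\sqrt{q/r}\}$, with $\sigma=1$ if $r=0$.
Then $9qt^2/\sigma\le9qt^2+\frac92t\sqrt{qr}$ and $r(2\sigma+t)\le5t\sqrt{qr}$.
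The same bounds hold for $\overline\theta$, so~\eqref{eq:continuation} gives
\[
 \abs{P(\sin^2\theta)}\le\exp\bigl(18qt^2+19t\sqrt{qr}\bigr).
\]
For $0<\abs z\le1$, choose $\theta=\arcsin\sqrt z$.
The power series of $\arcsin$ has nonnegative coefficients, so $t\le\arcsin\sqrt{\abs z}\le\frac\pi2\sqrt{\abs z}$.
This gives the stated bound.
The case $z=0$ holds because $P(0)$ is a probability.
\end{proof}

\subsubsection{Construction of the hard priors}\label{subsec:ensemble}

We use the ensemble of~\cite{BGY26}.
It has $\ell$ address qubits and $M$ data qubits, and we put $R=2^\ell$.
For $f\colon[R]\to[M]$ and $g\in\T^R$, let
\[
 U_{f,g}=\sum_{x\in[R]}g_x\ket x\bra x\ot Z_{f(x)},
\]
where $Z_j$ is Pauli $Z$ on data qubit $j$.
For a distribution $p$ on $[M]$, let $\U(p)$ be the law of $U_{f,g}$ when $g$ is uniform and each $f(x)$ has law $p$, all independently.
We need priors on $p$ that are generated by independent parameters, so that Lemma~\ref{lem:growth} applies to one parameter at a time.

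\begin{fact}[{\cite{WY19}, as stated in~\cite[Lemma~3.15]{BGY26}}]\label{fact:moments}
Let $d\ge1$ be an integer, $1<a<2$, $b>a$, and $\zeta=\sqrt{a/b}$.
There are random variables $X_0,X_1\in\{0\}\cup[a,b]$ of mean one whose first $d$ moments agree and for which
\[
 \Pr[X_1>0]-\Pr[X_0>0]=\frac{(1+\zeta)^2}a\left(\frac{1-\zeta}{1+\zeta}\right)^d.
\]
\end{fact}

For $z\in[0,1]^{2s-1}$, define a distribution $p_z$ on $[2s]$ by
\[
 p_z(j)=z_j\prod_{i<j}(1-z_i)\quad(j<2s),\qquad p_z(2s)=\prod_{i<2s}(1-z_i).
\]
It is the law of the first success in independent trials with success probabilities $z_j$, where the label $2s$ stands for no success.

\begin{lemma}[Hard priors]\label{lem:priors}
Let $s$ be sufficiently large and $0<\delta\le1/96$.
Put $d=2\lceil\log(10s)\rceil$, $\alpha=12\delta/s$, and $\lambda=16d^2\alpha$.
Then $\lambda\le1/2$, and there are probability measures $\mu_0,\mu_1$ on $[0,\lambda]$ whose first $d$ moments agree, with the following properties.
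\begin{enumerate}[label=(\roman*)]
\item If $z\sim\mu_0^{\ot(2s-1)}$, then $\abs{\supp(p_z)}\le s$ with probability $1-o(1)$.
\item If $z\sim\mu_1^{\ot(2s-1)}$, then $\mass_s(p_z)\le1-6\delta/5$ with probability $1-o(1)$.
\end{enumerate}
The $o(1)$ terms tend to zero as $s\to\infty$, uniformly in $\delta$.
\end{lemma}

\begin{proof}
Since $\alpha s\le1/8$, we have $\lambda\le2d^2/s\le1/2$ for large $s$.
Apply Fact~\ref{fact:moments} with $a=6/5$ and $b=16d^2$, and write $\pi_i=\Pr[X_i>0]$.
By Bernoulli's inequality,
\[
 \pi_1-\pi_0\ge\frac{1-2d\zeta}a=\frac{1-\sqrt a/2}a\ge\frac13.
\]
Let $X'$ equal $6/5$ with probability $1-(\pi_0+\pi_1)/2$ and zero otherwise.
Let $Y_i$ be the equal mixture of $X_i$ and $X'$, and let $\mu_i$ be the law of $\alpha Y_i$.
The first $d$ moments still agree, and
\[
 \Pr[Y_0>0]\le\frac5{12},\qquad\Pr[Y_1>0]\ge\frac7{12},\qquad\Ex[Y_i]\le\frac{11}{10}.
\]

\step{YES instances}
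Under $\mu_0$, the expected number of nonzero $z_j$ is at most $5s/6$.
By Hoeffding's inequality, the number is at most $s-1$ with probability $1-o(1)$.
This proves~(i).

\step{NO instances}
Under $\mu_1$, Hoeffding's inequality and $Y_1\le16d^2$ show that, with probability $1-o(1)$, at least $8s/7$ of the $z_j$ are nonzero and $\sum_jz_j\le\frac94\alpha s\le\frac9{32}$.
Every nonzero $z_j$ is at least $\alpha$, so its label has probability at least $23\alpha/32$.
A set of at most $s$ labels then misses mass at least $\frac s7\cdot\frac{23\alpha}{32}\ge\frac65\delta$.
\end{proof}

\subsubsection{Proof of the lower bound}

\begin{proposition}[Lower bound for the ensemble]\label{prop:ensemble}
Let $s$ be sufficiently large, $M\ge2s$, $\ell\ge1$, and $0<\delta\le1/96$.
Consider a $(q,r)$-algorithm with controlled queries.
Suppose that, for distributions $p$ on $[2s]$, its mean acceptance probability over $\U(p)$ is at least $2/3$ when $\abs{\supp(p)}\le s$ and at most $2/5$ when $\mass_s(p)\le1-6\delta/5$.
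Then
\[
 q=\Omega\left(\sqrt{\frac s\delta}+\frac s{\delta(r+\log s)}\right).
\]
\end{proposition}

\begin{proof}
Replacing $r$ by $\min\{q,r\}$, we may assume that $r\le q$.
Take $d,\alpha,\lambda,\mu_0,\mu_1$ from Lemma~\ref{lem:priors}.
Draw $z$ from one of the two product priors and then draw the oracle from $\U(p_z)$.
The two mean acceptance probabilities differ by at least $2/3-2/5-o(1)\ge1/5$.

Given $z$, we can generate $f$ as follows.
Draw independent Bernoulli variables $b_{x,j}$ of mean $z_j$ for $x\in[R]$ and $j<2s$.
Let $f(x)$ be the least $j$ with $b_{x,j}=1$, or $2s$ if there is none.
Under either product prior, the columns $(b_{x,j})_{x\in[R]}$ are independent.

\step{Reduction to one column}
Change the law of $z_j$ from $\mu_0$ to $\mu_1$ for one $j$ at a time.
For some $j$, this changes the mean acceptance probability by at least $1/(10s)$.
The other columns have the same law before and after the change, so we may fix their values while preserving this gap.
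Each $f(x)$ then depends only on $b_{x,j}$, and the oracle has the form in Lemma~\ref{lem:growth}.
Its acceptance polynomial $P$ satisfies
\[
 \abs*{\int P\,d\mu_0-\int P\,d\mu_1}\ge\frac1{10s}\ge2^{-d/2}.
\]

\step{Indistinguishability}
Write $P(z)=\sum_ic_iz^i$, and let $G$ be the maximum of $\abs P$ on the circle of radius $2\lambda\le1$.
Cauchy's estimate gives $\abs{c_i}\le G(2\lambda)^{-i}$.
The $i$th moments of $\mu_0$ and $\mu_1$ agree for $i\le d$ and differ by at most $\lambda^i$ for $i>d$.
Hence the gap above is at most $\sum_{i>d}G2^{-i}=G2^{-d}$, and so $G\ge2^{d/2}$.
By Lemma~\ref{lem:growth},
\[
 \frac{d\ln2}2\le90q\lambda+30\sqrt{2qr\lambda}=d\Bigl(1440qd\alpha+30\sqrt{32qr\alpha}\Bigr).
\]
Thus $qd\alpha=\Omega(1)$ or $qr\alpha=\Omega(1)$, which gives $q(r+\log s)=\Omega(s/\delta)$.
Since $r\le q$, either $q^2=\Omega(s/\delta)$ or $q=\Omega(s/(\delta\log s))$.
In both cases, $q=\Omega(\sqrt{s/\delta})$ as well.
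\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union-lower}]
Take $s=k$ and $M=n$.
Let $H$ be the Hadamard gate, and run the tester on
\[
 A_{f,g}=(I\ot H^{\ot n})\,U_{f,g}\,H^{\ot(\ell+n)}.
\]
Each query to this sampler is one query to $U_{f,g}$ in the same direction.
Identifying subsets with incidence strings, we have $A_{f,g}\ket0=R^{-1/2}\sum_xg_x\ket x\ket{\{f(x)\}}$.
The sample is therefore a singleton whose law is the empirical distribution $\widehat p$ of $f$.

\step{YES instances}
If $\abs{\supp(p)}\le k$, then $\abs{\supp(\widehat p)}\le k$ almost surely.

\step{NO instances}
For $p$ on $[2k]$, Cauchy--Schwarz gives $\Ex\sum_j\abs{\widehat p(j)-p(j)}\le\sqrt{2k/R}$.
Choose $\ell$ so that this is at most $\delta/100$.
By Markov's inequality, if $\mass_k(p)\le1-6\delta/5$, then $\mass_k(\widehat p)\le1-\delta$ with probability at least $19/20$.

\step{Completing the reduction}
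The mean acceptance probability is at least $2/3$ in the first case and at most $1/3+1/20<2/5$ in the second.
Proposition~\ref{prop:ensemble} gives the claim.
\end{proof}

\section{Junta Unitary Testing}\label{sec:junta}

Following~\cite{CNY23,BGY26}, the distance between $n$-qubit unitaries $U$ and $V$ is
$\bigl(1-2^{-n}\abs{\operatorname{Tr}(U^\dagger V)}\bigr)^{1/2}$.
This is their normalized Hilbert--Schmidt distance, minimized over a global phase.

\begin{problem}[Junta Unitary Testing]\label{prob:junta}
The parameters are integers $1\le k\le n$ and a distance $0<\eps\le1$.
The input is an $n$-qubit unitary $U$.
With probability at least $2/3$, decide which of the following holds:
\begin{itemize}
\item (YES) $U$ is a $k$-junta.
\item (NO) $U$ has distance at least $\eps$ from every $k$-junta unitary.
\end{itemize}
\end{problem}

\subsection{Upper bound}

\begin{theorem}[Upper bound for Junta Unitary Testing]\label{thm:junta-upper}
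For all $1\le k\le n$, $0<\eps\le1$, and $r\ge0$, Problem~\ref{prob:junta} has a $(q,r)$-algorithm with
$q=O\bigl(\sqrt k/\eps+k/(\eps^2(r+\log(ek)))\bigr)$.
\end{theorem}

\begin{fact}[Pauli sampling {\cite[Lemmas~2.24 and~2.35, proof of Theorem~5.2]{BGY26}}]\label{fact:pauli}
There is a sampler $A_U$ for a random subset of $[n]$ that consists of known gates and one query to $U$.
It maps YES and NO instances of Problem~\ref{prob:junta} to YES and NO instances, respectively, of Problem~\ref{prob:union} with $\delta=\eps^2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:junta-upper}]
If $k=n$, every unitary is a junta.
Otherwise, run the tester of Theorem~\ref{thm:union-upper} on $A_U$ with $\delta=\eps^2$.
A query to $A_U$ is one forward query to $U$, and a query to $A_U^\dagger$ is one inverse query.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound for Junta Unitary Testing]\label{thm:junta-lower}
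Let $k$ be sufficiently large, $n\ge2k$, $2^{-k/16}\le\eps\le1/16$, and $r\ge0$.
Every $(q,r)$-algorithm for Problem~\ref{prob:junta}, even with controlled queries, has
$q=\Omega\bigl(\sqrt k/\eps+k/(\eps^2(r+\log k))\bigr)$.
\end{theorem}

We use the following properties of the ensemble in Section~\ref{subsec:ensemble}.
They concern only the unitaries and do not depend on the access model.

\begin{fact}[{\cite[Lemmas~5.8 and~5.10]{BGY26}}]\label{fact:ensemble}
Let $1\le s\le M$, $0<\eps\le1/16$, and $\delta=\frac43(2\eps^2-\eps^4)$.
Let $p$ be a distribution on $[M]$ and draw $U\sim\U(p)$.
If $\abs{\supp(p)}\le s$, then $U$ is an $(\ell+s)$-junta.
If $\mass_s(p)\le1-\delta$, then $U$ has distance at least $\eps$ from every $(\ell+s)$-junta, except with probability at most $16s/(R\delta^2)+2\ell e^{-R/16}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:junta-lower}]
Set $\ell=\lfloor k/2\rfloor$, $s=k-\ell$, $M=n-\ell$, and $\delta=\frac43(2\eps^2-\eps^4)$.
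Then $M\ge2s$ and $\eps^2\le\delta\le\frac83\eps^2\le1/96$.
Run the tester on $U\sim\U(p)$, which acts on $n$ qubits.

\step{YES instances}
If $\abs{\supp(p)}\le s$, then $U$ is a $k$-junta by Fact~\ref{fact:ensemble}.
The mean acceptance probability is at least $2/3$.

\step{NO instances}
Since $\eps\ge2^{-k/16}$, we have $R\delta^2\ge2^{k/4-1/2}$.
For large $k$, the exceptional probability in Fact~\ref{fact:ensemble} is therefore below $1/20$.
If $\mass_s(p)\le1-6\delta/5$, the mean acceptance probability is at most $1/3+1/20<2/5$.

\step{Completing the reduction}
Proposition~\ref{prop:ensemble} applies.
Substituting $s=\Theta(k)$ and $\delta=\Theta(\eps^2)$ gives the stated bound.
\end{proof}

\end{document}
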